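\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\Sn}{\mathcal{S}^n}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\Diag}{Diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\bf A weak duality proof of the convergence of the augmented Lagrangian method for convex quadratic semidefinite programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
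\maketitle

\begin{abstract}
In this paper, we give a short and self-contained proof of the theorem of Li, Sun and Toh on the global and local (super)linear convergence of the augmented Lagrangian method in {\sc Qsdpnal}. The stopping criteria bound a duality gap at the feasible point nearest to the new multiplier, and the theorem follows by comparing this bound with weak duality. No proximal mapping, monotone operator, metric subregularity or strong duality theorem is used. All the original estimates are obtained with the original constants, and the contraction factor $\kappa/\sqrt{\kappa^2+\sigma^2}$ improves to $\kappa/(\kappa+\sigma)$. The printed statement needs two corrections, which we justify by examples: the Slater point must be feasible, and when the dual problem has several solutions the dual iterates may converge only to its solution set.
\end{abstract}

\section{Introduction}

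Let $\Sn$ be the Euclidean space of real symmetric matrices of order $n$, with positive semidefinite cone $\Sn_+$ and its interior $\Sn_{++}$. We are concerned with the convex quadratic semidefinite programming (QSDP) problem
\[
({\bf P})\qquad \min\Big\{q(X):=\tfrac12\ip{X}{\cQ X}+\ip{C}{X}\ \Big|\ \cA X=b,\ X\in\Sn_+\cap\cK\Big\}.
\]
Its data are a self-adjoint operator $\cQ\succeq0$ on $\Sn$, a linear map $\cA:\Sn\to\R^m$, a nonempty convex polyhedron $\cK\subseteq\Sn$, and $(C,b)\in\Sn\times\R^m$. For $u=(Z,W,S,y)$ in $\cZ:=\Sn\times\Ran(\cQ)\times\Sn\times\R^m$, put
\[
g(u):=\delta^*_{\cK}(-Z)+\tfrac12\ip{W}{\cQ W}+\delta_{\Sn_+}(S)-\ip{b}{y},\qquad
r(u):=Z-\cQ W+S+\cA^*y-C .
\]
Written as a minimization problem, the dual of ({\bf P}) is
\[
({\bf D})\qquad \min\{g(u)\mid r(u)=0,\ u\in\cZ\}.
\]
The second phase of the solver {\sc Qsdpnal} of Li, Sun and Toh \cite{LST} applies an inexact augmented Lagrangian method (ALM) to ({\bf D}). Their main result \cite[Theorem 2.2]{LST} asserts global convergence under computable stopping criteria, together with explicit (super)linear rates under a second order growth condition. Our objective is to prove this result directly.

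The proof indicated in \cite{LST} adapts the analyses of Rockafellar \cite{RocALM} and of Cui, Sun and Toh \cite{CST16}; see \cite{CST19} for a later, more general treatment. This route has the following stages.
\begin{enumerate}\itemsep0pt
\item[(i)] An error bound for the feasible set is derived from Hoffman's bound and \cite{BBL}.
\item[(ii)] The computable criteria are converted into Rockafellar's criteria, which involve the optimal value of the subproblem.
\item[(iii)] A minimax argument identifies the ALM with an inexact proximal point algorithm (PPA) \cite[Proposition 6]{RocALM}.
\item[(iv)] The convergence theorem for the inexact PPA \cite{RocPPA} is applied.
\item[(v)] The growth condition is converted into metric subregularity \cite{AG}, and an extension of Luque's theorem \cite{Luque} gives the rate.
\item[(vi)] Conjugate duality \cite{RocCD} shows that there is no duality gap and that the dual solution set is nonempty and bounded. This controls the dual iterates.
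\end{enumerate}
More recently, Liao, Ding and Zheng gave a short modular proof of the linear rate of the PPA \cite{LDZa} and used it for the ALM \cite{LDZb}, while keeping stages (iii) and (iv). Eckstein and Silva \cite{ES} analyzed an ALM without the PPA, but under a different criterion based on subgradients. The rate obtained for their method in \cite{ZC} assumes upper Lipschitz continuity of the KKT solution mapping, which can fail for QSDP problems with second order growth \cite{CST19}.

Our proof never introduces the exact proximal point. We verify (i) by an explicit convex combination and keep one idea from (ii), due to Cui, Sun and Toh \cite[Section 4.1]{CST16}: project the new multiplier onto the feasible set and estimate the resulting change in the objective. The observation here is that this estimate, together with weak duality, already yields every conclusion of the theorem, so that the theory in stages (iii)--(vi) is not needed. The way we pass from an approximate optimality condition at a nearby point to a Fej\'er inequality is borrowed from the hybrid proximal extragradient method of Solodov and Svaiter \cite{SS}.

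We depart from the printed statement in two places. First, \cite[Assumption 1]{LST} is introduced as a Slater condition but omits the equation $\cA\widehat X=b$, which we include. Second, \cite[Theorem 2.2]{LST} says that the dual iterates converge to an optimal solution of ({\bf D}). Read as convergence to a single point, this is false in general. We prove that they converge to the solution set, and hence to the solution when it is unique, in agreement with \cite[Proposition 2]{CST19}. Everything else is proved as stated in \cite{LST}.

Section \ref{sec:alm} recalls the algorithm and derives the gap estimate. Section \ref{sec:conv} contains the theorem and its proof. Section \ref{sec:ex} shows that the two corrections are necessary, and Section \ref{sec:end} concludes.

We use the trace inner product and the Frobenius norm on $\Sn$. For a closed convex set $G$, we write $\delta_G$, $\delta_G^*$, $\Pi_G$, ${\rm ri}(G)$ and $\cT_G(X)$ for its indicator function, support function, metric projector, relative interior and tangent cone at $X$. The feasible set, solution set and optimal value of ({\bf P}) are denoted by $\cF$, $\Omega$ and $q^*$.

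\section{An inexact augmented Lagrangian method}\label{sec:alm}

The following Slater condition is in force in Sections \ref{sec:alm} and \ref{sec:conv}.

\begin{assumption}\label{as}
Some $\widehat X\in\Sn_{++}\cap{\rm ri}(\cK)$ satisfies $\cA\widehat X=b$ and $\cA(\cT_{\cK}(\widehat X))=\R^m$.
\end{assumption}

Here $\cT_{\cK}(\widehat X)$ is the subspace parallel to the affine hull of $\cK$. Let $\mathcal R:\R^m\to\cT_{\cK}(\widehat X)$ be a linear right inverse of $\cA$, and put $Y_v:=\widehat X+\mathcal Rv$. Then there are $\eta,M>0$ such that
\begin{equation}\label{slater}
Y_v\in\cK,\qquad \cA Y_v=b+v,\qquad Y_v\succeq\eta I,\qquad \norm{Y_v}\le M\qquad\text{whenever }\norm v\le\eta .
\end{equation}
This is the only consequence of Assumption \ref{as} that we use.

\subsection{The algorithm and its stopping criteria}

\noindent\fbox{\parbox{0.97\textwidth}{
{\bf Algorithm ALM} ({\sc Qsdpnal}-Phase II in \cite{LST}).\\[4pt]
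Take $(u^0,X^0)\in{\rm dom}\,g\times\Sn$ and penalty parameters $0<\sigma_k\uparrow\sigma_\infty\le\infty$. For $k=0,1,\ldots$:
\begin{description}\itemsep0pt
\item[Step 1.] Find an approximate minimizer $u^{k+1}\in\cZ$ of
\[\Psi_k(u):=g(u)+\ip{r(u)}{X^k}+\tfrac{\sigma_k}{2}\norm{r(u)}^2 .\]
\item[Step 2.] Set $X^{k+1}=X^k+\sigma_k\,r(u^{k+1})$.
\end{description}}}

\bigskip
To specify the accuracy in Step 1, define $s_k:=\norm{X^{k+1}-X^k}$ and
\begin{align*}
f_k(X)&:=-q(X)-\tfrac1{2\sigma_k}\norm{X-X^k}^2,\\
\gamma(X)&:=\norm{b-\cA X}+\dist(X,\Sn_+)+\dist(X,\cK).
\end{align*}
We say that iteration $k$ has \emph{accuracy} $e\ge0$ if
\begin{equation}\label{crit}
\begin{aligned}
\Psi_k(u^{k+1})-f_k(X^{k+1})&\le\frac{e^2}{2\sigma_k},\\
(1+\norm{X^{k+1}})\,\gamma(X^{k+1})&\le
\min\Big\{1,\ \sqrt{\sigma_k},\ \frac{e}{\sqrt{2\sigma_k}\,\norm{\nabla f_k(X^{k+1})}}\Big\}\frac{e}{\sqrt{2\sigma_k}},
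\end{aligned}
\end{equation}
where the last entry of the minimum is omitted if the gradient vanishes. Given positive summable sequences $\{\varepsilon_k\}$ and $\{\delta_k\}$, the two criteria of \cite{LST} are exactly
\[
{\rm (A)}\ \text{ iteration $k$ has accuracy }\varepsilon_k;\qquad\quad
{\rm (B)}\ \text{ iteration $k$ has accuracy }\delta_ks_k .
\]

The constants in the theorem come from the following error bound, which is \cite[Lemma 2.1]{LST} in our setting. We prove it by the classical device of mixing with a Slater point (cf.\ \cite{Rob}).

\begin{lemma}\label{lem}
There is $\mu>0$ such that $\dist(X,\cF)\le\mu(1+\norm X)\gamma(X)$ for all $X\in\Sn$.
\end{lemma}

\begin{proof}
We may suppose that $\gamma:=\gamma(X)>0$. Put $X':=\Pi_{\cK}(X)$, $t:=(1+\norm{\cA})\gamma/\eta$ and $v:=(b-\cA X')/t$. Then $\norm v\le\eta$ and $X'\succeq-\gamma I\succeq-t\eta I$. By \eqref{slater}, the point $(X'+tY_v)/(1+t)$ lies in $\cF$. Its distance from $X$ is at most $\gamma+t(M+\norm X)$.
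\end{proof}

Fix any $\mu$ with this property and, as in \cite{LST}, set
\[
\nu:=1+\mu+\tfrac12\lambda_{\max}(\cQ)+\tfrac12\mu^2 .
\]

\subsection{A duality gap estimate}

For $u\in{\rm dom}\,g$ and $Y\in\Sn$, consider the gap
\begin{align}
h(u;Y)&:=g(u)+\ip{r(u)}{Y}+q(Y)\label{h1}\\
&\phantom{:}=\big[\delta_{\cK}^*(-Z)+\ip ZY\big]+\tfrac12\ip{W-Y}{\cQ(W-Y)}+\ip SY+\ip{y}{\cA Y-b}.\label{h2}
\end{align}
The bracket is nonnegative for $Y\in\cK$. Hence $h(u;Y)\ge0$ for $Y\in\cF$, which is weak duality. The criterion \eqref{crit} bounds the three terms of a Taylor expansion of this gap.

\begin{prop}\label{prop}
Let iteration $k$ have accuracy $e$, and put $E_k:=\nu e$ and $P^k:=\Pi_{\cF}(X^{k+1})$. Then
\begin{equation}\label{key}
\norm{P^k-X^{k+1}}\le\frac{E_k}2\qquad\text{and}\qquad 0\le h(u^{k+1};P^k)\le\frac{E_k^2}{2\sigma_k}.
\end{equation}
\end{prop}

\begin{proof}
Write $\rho:=\norm{P^k-X^{k+1}}$ and $\lambda:=\lambda_{\max}(\cQ)$. By \eqref{crit} and Lemma \ref{lem}, we have $u^{k+1}\in{\rm dom}\,g$ and
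\[
\rho^2\le\frac{\mu^2e^2}{2\sigma_k},\qquad \rho\le\frac{\mu e}{\sqrt2},\qquad
\rho\,\norm{\nabla f_k(X^{k+1})}\le\frac{\mu e^2}{2\sigma_k}.
\]
Since $\sigma_kr(u^{k+1})=X^{k+1}-X^k$, the quadratic function $h(u^{k+1};\cdot)$ has at $X^{k+1}$ the value $\Psi_k(u^{k+1})-f_k(X^{k+1})$, the gradient $-\nabla f_k(X^{k+1})$ and the Hessian $\cQ$. Therefore
\[
h(u^{k+1};P^k)\le\big(1+\mu+\tfrac12\lambda\mu^2\big)\frac{e^2}{2\sigma_k}.
\]
Finally, $\nu\ge1+\frac12\mu^2\ge\sqrt2\mu$, and expanding the square gives $\nu^2\ge1+\mu+\frac12\lambda\mu^2$.
\end{proof}

\section{Global convergence and local (super)linear convergence}\label{sec:conv}

Write $d_k:=\dist(X^k,\Omega)$. We can now state and prove \cite[Theorem 2.2]{LST}, corrected as described in the introduction. The first inequality in \eqref{rate1} is an improvement on it.

\begin{theorem}\label{thm}
Let $\Omega\ne\emptyset$, let Assumption \ref{as} hold, and let $\{(u^k,X^k)\}$ be generated by Algorithm ALM under criterion {\rm (A)}.

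{\rm (a)} The sequence $\{(u^k,X^k)\}$ is bounded, $\{X^k\}$ converges to some $X^\infty\in\Omega$, and every cluster point of $\{u^k\}$ solves {\rm({\bf D})}. Thus the distance from $u^k$ to the solution set of {\rm({\bf D})} tends to zero, and $\{u^k\}$ converges to the solution if it is unique. For every $k\ge0$,
\begin{equation}\label{obj}
g(u^{k+1})-\inf({\bf D})\le\Psi_k(u^{k+1})-\inf\Psi_k+\frac{\norm{X^k}^2-\norm{X^{k+1}}^2}{2\sigma_k}.
\end{equation}

{\rm (b)} Suppose in addition that {\rm (B)} holds for every $k$, and that for some $\kappa>0$ and some neighborhood $U$ of $X^\infty$,
\begin{equation}\label{growth}
q(X)\ge q^*+\kappa^{-1}\dist^2(X,\Omega)\qquad\forall\,X\in\cF\cap U .
\end{equation}
Then, for all large $k$,
\begin{align}
d_{k+1}&\le\Big(\frac{\kappa}{\kappa+\sigma_k}+\frac{3\nu\delta_k}{2(1-\nu\delta_k)}\Big)d_k\le\theta_kd_k,\label{rate1}\\
\norm{r(u^{k+1})}&\le\tau_kd_k,\label{rate2}\\
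g(u^{k+1})-\inf({\bf D})&\le\tau_k'd_k,\label{rate3}
\end{align}
where
\begin{align*}
1>\theta_k&:=\Big(\frac{\kappa}{\sqrt{\kappa^2+\sigma_k^2}}+2\nu\delta_k\Big)(1-\nu\delta_k)^{-1}\ \to\ \frac{\kappa}{\sqrt{\kappa^2+\sigma_\infty^2}},\\
\tau_k&:=\sigma_k^{-1}(1-\nu\delta_k)^{-1}\ \to\ 1/\sigma_\infty,\\
\tau_k'&:=\tfrac12\tau_k\big(\nu^2\delta_k^2s_k+\norm{X^{k+1}}+\norm{X^k}\big)\ \to\ \norm{X^\infty}/\sigma_\infty .
\end{align*}
The three limits are zero if $\sigma_\infty=\infty$.
\end{theorem}

\begin{proof}
We use Proposition \ref{prop}, with $E_k=\nu\varepsilon_k$ for (a) and $E_k=\nu\delta_ks_k$ for (b). Let $\Delta_k:=q(P^k)-q^*\ge0$. Subtracting $h(u^{k+1};Y)\ge0$ from the gap bound in \eqref{key} gives
\begin{equation}\label{vi}
\sigma_k\Delta_k+\ip{X^{k+1}-X^k}{P^k-Y}\le\tfrac12E_k^2\qquad\forall\,Y\in\Omega .
\end{equation}
Splitting $P^k-Y=(X^{k+1}-Y)+(P^k-X^{k+1})$ and using the distance bound in \eqref{key} gives
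\begin{equation}\label{three}
2\ip{X^{k+1}-X^k}{P^k-Y}\ge\norm{X^{k+1}-Y}^2-\norm{X^k-Y}^2+s_k^2-s_kE_k\qquad\forall\,Y\in\Sn .
\end{equation}
Together these yield
\begin{equation}\label{fejer}
\norm{X^{k+1}-Y}^2+s_k^2+2\sigma_k\Delta_k\le\norm{X^k-Y}^2+s_kE_k+E_k^2\qquad\forall\,Y\in\Omega .
\end{equation}

\emph{Convergence of $X^k$.} We have $s_kE_k\le\frac12(s_k^2+E_k^2)$ and $\sum_kE_k^2<\infty$. By \eqref{fejer}, for each $Y\in\Omega$ the nonnegative quantity $\norm{X^k-Y}^2+\frac32\sum_{j\ge k}E_j^2$ decreases at step $k$ by at least $\frac12s_k^2+2\sigma_0\Delta_k$. Hence $\norm{X^k-Y}$ converges, $s_k\to0$ and $\Delta_k\to0$. In particular, $\{X^k\}$ has a cluster point $X^\infty$. It lies in $\Omega$, because $P^k\in\cF$, $P^k-X^{k+1}\to0$ and $q(P^k)\to q^*$. Taking $Y=X^\infty$ shows that $X^k\to X^\infty$, and so $P^k\to X^\infty$.

\smallskip
\emph{The dual iterates.} We have $\norm{r(u^{k+1})}=s_k/\sigma_k\to0$, and $h(u^{k+1};P^k)\to0$ by \eqref{key}. Thus \eqref{h1} shows that $g(u^k)\to-q^*$, and then that $h(u^k;Y_v)$ is bounded uniformly in $k$ and $\norm v\le\eta$. Choose such a $v$ with $\ip{y^k}{v}=\eta\norm{y^k}$. By \eqref{h2}, \eqref{slater} and ${\rm tr}\,S^k\ge\norm{S^k}$,
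\[
h(u^k;Y_v)\ge\tfrac12\norm{\cQ^{1/2}(W^k-Y_v)}^2+\eta\norm{S^k}+\eta\norm{y^k}.
\]
So $S^k$, $y^k$ and $W^k\in\Ran(\cQ)$ are bounded, and $Z^k$ is bounded because $r(u^k)$ is. As $g$ is lower semicontinuous, each cluster point $\bar u$ satisfies $r(\bar u)=0$ and $g(\bar u)\le-q^*$. Every $u\in{\rm dom}\,g$ with $r(u)=0$ satisfies $g(u)+q^*=h(u;X^\infty)\ge0$. Hence $\bar u$ solves ({\bf D}) and $\inf({\bf D})=-q^*$. Finally,
\[
\Psi_k(u^{k+1})=g(u^{k+1})+\big(\norm{X^{k+1}}^2-\norm{X^k}^2\big)/(2\sigma_k),
\]
so \eqref{obj} says only that $\inf\Psi_k\le\inf({\bf D})$. This holds because $\Psi_k=g$ wherever $r=0$, and (a) is proved.

\smallskip
\emph{The rates \eqref{rate2} and \eqref{rate3}.} Now $E_k=as_k$, where $a:=\nu\delta_k$. Let $k$ be so large that $a\le\frac12$ and $P^k\in U$, and put $\overline X:=\Pi_\Omega(X^k)$. From \eqref{fejer} with $Y=\overline X$,
\begin{equation}\label{step}
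(1-a)^2s_k^2\le(1-a-a^2)s_k^2\le d_k^2 .
\end{equation}
Thus $s_k/\sigma_k\le\tau_kd_k$, which is \eqref{rate2}. Next use $q^*\le q(P^k)$ and \eqref{key}, followed by \eqref{three} with $Y=0$ and $E_k\le s_k$:
\[
2\sigma_k\big(g(u^{k+1})+q^*\big)\le E_k^2-2\ip{X^{k+1}-X^k}{P^k}\le E_k^2+\norm{X^k}^2-\norm{X^{k+1}}^2 .
\]
The right side is at most $s_k(a^2s_k+\norm{X^k}+\norm{X^{k+1}})$, and \eqref{rate3} follows.

\smallskip
\emph{The rate \eqref{rate1}.} Take $Y:=\Pi_\Omega(P^k)$ and $p:=\norm{P^k-Y}$. The projection inequality gives $\ip{P^k-\overline X}{P^k-Y}\ge p^2$, and $X^{k+1}-X^k$ differs from $P^k-\overline X$ by at most $d_k+E_k/2$ in norm. Also $\Delta_k\ge p^2/\kappa$ by \eqref{growth}. Hence \eqref{vi} implies
\[
(1+\sigma_k/\kappa)\,p^2\le p\,d_k+\tfrac12pE_k+\tfrac12E_k^2 .
\]
If $p>E_k$, division by $p$ gives $(1+\sigma_k/\kappa)p\le d_k+E_k$. So in every case $p\le\kappa d_k/(\kappa+\sigma_k)+E_k$, and
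\[
d_{k+1}\le p+\tfrac12E_k\le\frac{\kappa}{\kappa+\sigma_k}\,d_k+\tfrac32as_k .
\]
By \eqref{step}, this proves the first inequality in \eqref{rate1}. The second holds because $\kappa+\sigma_k\ge\sqrt{\kappa^2+\sigma_k^2}$. The stated limits, and $\theta_k<1$ for large $k$, follow from $\delta_k\to0$ and $X^k\to X^\infty$.
\end{proof}

We close this section with two comments on what else the proof gives.

\begin{remark}
Only $\sum_k\varepsilon_k^2<\infty$ and $\delta_k\to0$ were used, so neither sequence has to be summable. The set $\cK$ may be any closed convex set satisfying Assumption \ref{as}. Moreover, (B) alone suffices for global convergence. Indeed, once $\nu\delta_k\le\frac12$, inequality \eqref{fejer} gives $\norm{X^{k+1}-Y}^2+\frac14s_k^2\le\norm{X^k-Y}^2$. The accuracies $\delta_ks_k$ are therefore square summable, and the proof of (a) applies.
\end{remark}

\begin{remark}
The factor $\kappa/(\kappa+\sigma_k)$ in \eqref{rate1} is smaller than both the factor $(1+\sigma_k^2/\kappa^2)^{-1/2}$ in \cite{CST19,LST} and the factor $(1+2\sigma_k/\kappa)^{-1/2}$ in \cite[Lemma 1]{LDZb}.
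\end{remark}

\section{Necessity of the two corrections}\label{sec:ex}

Take $n=2$, $m=1$, $b=0$ and $\sigma_k=1$, and let
\[
\cQ X=X,\qquad C=\Diag(1,0),\qquad \cK=\{X\mid X_{11}\ge0\},\qquad X^k=W^k=\Diag(0,2^{-k}).
\]
For any $\cA$, we have $0\in\cF$ and $q(X)\ge\frac12\norm X^2$ on $\cF$. Thus $\Omega=\{0\}$ and \eqref{growth} holds with $\kappa=2$. Complete the data and the iterates in one of two ways:
\begin{enumerate}\itemsep0pt
\item[(I)] $\cA X=X_{12}$ and $(Z^k,S^k,y^k)=(t_kC,\,(1-t_k)C,\,0)$, where $t_k$ alternates between $0$ and $1$;
\item[(II)] $\cA X=X_{11}$ and $(Z^k,S^k,y^k)=((k+1)C,\,0,\,-k)$.
\end{enumerate}
In both cases $r(u^{k+1})=-X^{k+1}=X^{k+1}-X^k$ and $X^{k+1}\in\cF$. Also $h(u^{k+1};X^{k+1})=0$ by \eqref{h2}. Both sequences are therefore runs of Algorithm ALM in which the left sides of \eqref{crit} vanish, so they satisfy (A) and (B).

In (I), Assumption \ref{as} holds with $\widehat X=I$, yet $\{u^k\}$ does not converge. In (II), the matrix $\widehat X=I$ meets every requirement of Assumption \ref{as} except $\cA\widehat X=b$, and $\{u^k\}$ is unbounded.

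The behavior in (I) is possible whenever ({\bf D}) has several solutions. In the setting of Theorem \ref{thm} we have $\inf({\bf D})=-q^*$, so the constant sequence $X^k=X^\infty$, paired with any sequence of solutions of ({\bf D}), is a run satisfying (A) and (B). Uniqueness of the dual solution is thus necessary and sufficient for $\{u^k\}$ to converge along every run.

\section{Conclusions}\label{sec:end}

We have derived the corrected convergence theorem for {\sc Qsdpnal}-Phase II from weak duality and the gap estimate \eqref{key}. Testing against primal solutions gives the convergence of the multipliers and their rate, and testing against perturbed Slater points bounds the dual iterates. Beyond compactness, the argument uses only the Taylor formula for a quadratic function and the projection inequality. It also gives a smaller contraction factor under weaker conditions on the tolerances.

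\end{document}
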